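\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Subexponential Algorithms for Exact Satisfiability, Measured by Clauses and by Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subexponential Algorithms for Exact Satisfiability}
\institute{}
\maketitle

\begin{abstract}
Exact Satisfiability (XSAT) asks for an assignment that makes exactly one literal true in each clause. For $n$ variables, Hoi's bound $O(1.1674^n)$ was recently lowered to $2^{O(n\log\log n/\sqrt{\log n})}$ by Chen, Jiang and Zhu. For $m$ clauses, inclusion--exclusion gives $2^m$. All bounds here omit polynomial factors.

We show that XSAT can be decided in time $2^{o(m)}$ whenever all but $m^{1+o(1)}$ of the variables occur $o(\log m)$ times. The total number of variables and the clause lengths are unrestricted. If $n\le m^{1+o(1)}$, the solutions can also be counted in time $2^{o(m)}$. Both proofs are self-contained. Using a theorem from a recent preprint of Gaspers, we further count the solutions of every formula in time $2^{O(n\sqrt{\log\log n/\log n})}$. The algorithms are deterministic and use polynomial space.
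\end{abstract}

\section{Introduction}

A \emph{solution} of a CNF formula $\varphi$ is, in this paper, an assignment under which every clause has exactly one true literal. Deciding whether a solution exists is the NP-complete problem XSAT~\cite{Sch78}, and counting solutions is \#XSAT. We write $n$ for the number of variables and $m$ for the number of clauses.

Branching algorithms~\cite{MSV81,BMS05,D06} brought the running time of XSAT down to $O(1.1730^n)$, and Hoi~\cite{Hoi20} reached $O(1.1674^n)$ with a nonstandard measure. In 2026, two preprints gave subexponential algorithms for $k$-SAT~\cite{OAI26,Ant26}. Chen, Jiang and Zhu~\cite{CJZ26} deduced that \#XSAT can be solved in polynomial space and time $O^*(2^{O(n\log\log n/\sqrt{\log n})})$.

The other classical measure is $m$, for which Bj\"orklund and Husfeldt~\cite{BH08} obtained time $O^*(2^m)$ in polynomial space. The bound of~\cite{CJZ26} stops improving on this once $n\ge m\sqrt{\log m}$. When each variable occurs a bounded number of times, XSAT is closely related to Set Cover with sets of bounded size. The $2^m$ barrier for that problem was recently broken~\cite{KKN26,CMZ26}.

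We give a deterministic polynomial-space algorithm with three modes.
\begin{enumerate}
\item It decides XSAT in time $O^*(2^{o(m)})$ if all but $m^{1+o(1)}$ variables occur $o(\log m)$ times.
\item It solves \#XSAT in time $O^*(2^{o(m)})$ if $n\le m^{1+o(1)}$.
\item It solves \#XSAT for every formula in time $O^*(2^{O(n\sqrt{\log\log n/\log n})})$. This divides the exponent of~\cite{CJZ26} by $\sqrt{\log\log n}$.
\end{enumerate}
Explicit exponents are given in Section~2.3 and Theorem~\ref{thm:main}. The third mode calls an algorithm from the preprint~\cite{Gas26}, stated below as Proposition~\ref{prop:ring}. The first two modes do not depend on any recent result.

Several ingredients come from earlier work. The inclusion--exclusion formula is from~\cite{BH08}, and the removal of dependent clauses is from~\cite{JP19}, as in~\cite{CJZ26}. Lemma~\ref{lem:cont} is a container argument in the spirit of~\cite{KKN26,CMZ26}. Lemma~\ref{lem:rewrite} replaces the flip of all bits of a word by a polynomial in single flips plus a correction of low rank. This idea belongs to the approach of~\cite{OAI26}, as summarised in~\cite[Remark~9]{Gas26}, and interpolation on the middle layers of the cube was used for matrix rigidity in~\cite{AW17}.

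Our contribution is the way these ingredients are combined for XSAT. Each term of the inclusion--exclusion formula involves only $O(m)$ occurrences, however large $\varphi$ is. We use this to handle $2^\lambda m$ occurrences at a cost of only a factor $\sqrt\lambda$ in the exponent.

\section{Preliminaries}

Logarithms are binary, $[g]=\{1,\dots,g\}$, and $O^*$ hides factors polynomial in the length of $\varphi$. We assume that $n,m\ge4$ and that every variable occurs in $\varphi$. We often use the estimate
\begin{equation}\label{eq:binom}
\sum_{i\le t}\binom Ni\le (3N/t)^t\qquad(0<t\le N).
\end{equation}

\subsection{Sums of products}

The following is the Boolean case of a theorem of Gaspers. Only Section~4.6 uses it.

\begin{proposition}[{\cite[Theorem 27]{Gas26}}]\label{prop:ring}
Let $f_1,\dots,f_r$ be functions with values in a commutative ring, each depending on a specified nonempty subset of the Boolean variables $y$. Suppose that every variable is used, that each subset has size at most $B$, and that the sizes sum to at most $W$. Then $\sum_y\prod_i f_i(y)$ can be computed deterministically, in polynomial space, with
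\[
2^{O\left(W/\sqrt{\log(2+W/B)}\right)}
\]
operations. A ring operation, or an oracle evaluation of some $f_i$, counts as one operation.
\end{proposition}

\subsection{Definitions}

\begin{definition}
The degree $\deg(x)$ is the number of times that $x$ or $\neg x$ appears. For a set $X$ of variables, $\deg(X)=\sum_{x\in X}\deg(x)$. A formula is \emph{monotone} if it has no negations, no clause repeats a variable, and all degrees are positive. An \emph{occurrence} in a monotone formula is a pair $e=(x,C)$ with $x\in C$.
\end{definition}

Let $\psi$ be monotone with $m_\psi$ clauses. Give each clause $C$ a bit $z_C$, and let $\operatorname{sgn}(z)=\prod_C(-1)^{1-z_C}$. The number of solutions of $\psi$ is
\begin{equation}\label{eq:ie}
Z(\psi)=\sum_{z}\operatorname{sgn}(z)\sum_{X:\ \deg(X)=m_\psi}\ \prod_{x\in X}\prod_{C\ni x}z_C .
\end{equation}
Indeed, for fixed $X$ the sum over $z$ is $1$ if $X$ meets every clause and $0$ otherwise. A set of degree $m_\psi$ that meets every clause meets each exactly once. For fixed $z$, the inner sum is the coefficient of $y^{m_\psi}$ in $\prod_x(1+y^{\deg(x)}\prod_{C\ni x}z_C)$. Hence (\ref{eq:ie}) can be evaluated in time $O^*(2^{m_\psi})$ and polynomial space.

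\begin{definition}
A \emph{position} is a point of $[g]^d$. The \emph{distance} between two positions is the number of coordinates in which they differ. The \emph{box} spanned by $p$ and $q$ is $\prod_{i=1}^d\{p_i,q_i\}$, and $\{p_i,q_i\}$ is its $i$th \emph{side}.
\end{definition}

\subsection{The measures}

\begin{definition}
The \emph{degree index} $\Delta$ of $\varphi$ is the least positive integer such that at most $2^\Delta m$ variables have degree greater than $\Delta$.
\end{definition}

The degree index is at most the maximum degree, and also at most $\lceil\log(2+n/m)\rceil$. Put
\begin{align*}
\delta_1&=\min\Bigl\{1,\sqrt{(\Delta+\log\log m)/\log m}\Bigr\},\\
\delta_2&=\min\Bigl\{1,\sqrt{(\log(2+n/m)+\log\log m)/\log m}\Bigr\}.
\end{align*}
Mode $i$ of the algorithm is analysed with the measure $\mu_i$, where
\[
\mu_1=m\,\delta_1\log^2\frac2{\delta_1},\qquad
\mu_2=m\,\delta_2\log^{3/2}\frac2{\delta_2},\qquad
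\mu_3=n\sqrt{\frac{\log\log n}{\log n}} .
\]

\begin{example}
If every degree is at most $(\log m)^{0.9}$, then $\mu_1=O(m/(\log m)^{0.04})$, whatever the value of $n$. If $n\le m\,2^{(\log m)^{0.9}}$, then $\mu_2$ obeys the same bound, whatever the degrees.
\end{example}

\section{Algorithm}

Let $M=2m$ in modes 1 and 2, and $M=2n$ in mode 3. Let $\eta=1/\lceil1/\delta_1\rceil$, and
\[
k=\begin{cases}
\lceil2\Delta\log(3/\eta)\rceil+1&\text{in mode 1},\\
\lceil\log(2+n/m)\rceil&\text{in mode 2},\\
0&\text{in mode 3}.
\end{cases}
\]
In all modes put
\[
\lambda=k+\lceil\log\log M\rceil,\qquad L=2^\lambda M,\qquad \varepsilon=\sqrt{\lambda/\log M}.
\]
In modes 1 and 2, let $g$ be the power of two in $[1/\varepsilon,2/\varepsilon)$, and let
\[
d=\Bigl\lfloor\frac{\log M}{10\log g}\Bigr\rfloor,\qquad \rho=\lceil4\sqrt{\lambda d}\,\rceil .
\]
In mode 3, let
\[
d=16\lambda,\qquad \rho=d/2,\qquad g=2^{\lfloor(\log M)/(10d)\rfloor}.
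\]
The parameters $g,d,\rho$ are needed only after Line 2. The number of positions is $K=g^d\le M^{1/10}$. Below, $M_0$ is a sufficiently large absolute constant and $\delta_0>0$ is a sufficiently small one.

\medskip\noindent
Algorithm: $SubXSAT$\\
Input: a formula $\varphi$ and a mode $i\in\{1,2,3\}$\\
Output: whether $\varphi$ has a solution (mode 1), or the number of solutions (modes 2 and 3)

\begin{enumerate}
\item Make the formula monotone and delete linearly dependent clauses. If this reveals that there is no solution, return 0.
\item If $M<M_0$, or if $i\le2$ and $\delta_i>\delta_0$, answer by evaluating (\ref{eq:ie}) directly.
\item In mode 1 only, branch over the sets $T$ of Lemma~\ref{lem:cont}. In the branch for $T$, delete the variables of degree at most $\Delta$ that lie outside $T$.
\item Branch over the sets of variables of degree greater than $\log M$ in which no two variables share a clause. Make the chosen variables true and the other variables of such degree false. Delete all of these variables, the satisfied clauses, and the variables in those clauses. Call the result $\psi$.
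\item Give each variable $x$ a position $a(x)$, and each clause $C$ a position $b(C)$, by Lemma~\ref{lem:place}.
\item Rewrite each factor $z_C$ of (\ref{eq:ie}) by Lemma~\ref{lem:rewrite}.
\item In modes 1 and 2, compute $Z(\psi)$ by cutting along one coordinate (Lemma~\ref{lem:cut}).
\item In mode 3, compute $Z(\psi)$ using Proposition~\ref{prop:ring} (Lemma~\ref{lem:net}).
\item Add the values $Z(\psi)$ over all branches. Return the sum or, in mode 1, whether it is positive.
\end{enumerate}

Lines 1 to 4 leave at most $M$ clauses and at most $L$ occurrences. After Lines 5 and 6, a variable interacts only with clauses placed near it and with a few auxiliary sums. Lines 7 and 8 exploit this locality in two different ways.

\section{Analysis of Algorithm}

We treat the lines in order. Throughout, branches and guesses are generated one at a time and their space is reused.

\subsection{Lines 1 and 2 of the algorithm}

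\begin{lemma}\label{lem:mono}
Line 1 can be carried out in polynomial time. Unless it correctly returns 0, it yields a monotone formula with the same number of solutions, at most $n+\min(n,m)$ variables, and at most $2\min(n,m)$ clauses. At most $2^{\Delta+1}m$ of its variables have degree greater than $\Delta$.
\end{lemma}

\begin{proof}
Flip each variable that occurs only negatively. A solution makes exactly $m$ literal occurrences true, and each variable appearing with both signs supplies at least one of them. So if there are more than $m$ such variables, return 0. Otherwise, for each such $x$, replace $\neg x$ by a new variable $x'$ and add the clause $(x\vee x')$. The new degrees of $x$ and $x'$ are at most the old degree of $x$. A variable that is repeated in a clause must be false, so delete it.

The clauses now form a system $Ax=\mathbf1$. If it has no rational solution, return 0. Otherwise keep only a basis of the rows of $A$. This preserves the solutions and leaves no more clauses than variables. A nonzero column of $A$ stays nonzero on a row basis, so all degrees remain positive. \qed
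\end{proof}

If Line 2 applies, then either $M$ is bounded or $\mu_i\ge\delta_0m$. In both cases it takes time $O^*(2^{O(\mu_i)})$. From now on, assume that it does not apply. The definitions give
\begin{equation}\label{eq:eps}
\begin{array}{ll}
\Omega(\delta_1)\le\varepsilon\le O\bigl(\delta_1\sqrt{\log(1/\delta_1)}\bigr)\quad&\text{in mode 1},\\[2pt]
\varepsilon=\Theta(\delta_2)&\text{in mode 2},\\[2pt]
\varepsilon M=\Theta(\mu_3)&\text{in mode 3}.
\end{array}
\end{equation}
By the choice of $M_0$ and $\delta_0$, we may take $M$ to be large and $\varepsilon$ to be small. In particular $L\le M^2$. Note also that $2^\lambda\ge\log M$ and $\varepsilon\ge1/\sqrt{\log M}$.

\subsection{Line 3 of the algorithm}

Call a variable \emph{light} if its degree is at most $\Delta$.

\begin{lemma}\label{lem:cont}
In time $O^*(2^{O(\eta M\log(1/\eta))})$ and polynomial space, we can list at most $(3/\eta)^{\eta M}$ sets $T$ of light variables, each of size at most $(3/\eta)^{2\Delta}M$, with the following property. If the formula has a solution, then it has one whose true light variables all lie in a single listed set.
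\end{lemma}

\begin{proof}
A \emph{packing} is a set of light variables no two of which share a clause. Number the variables and give the $j$th one cost $2^j$. A packing is \emph{best} if it has the least total cost among the packings that cover exactly the same clauses. A set of clauses has at most one best packing. Every subset of a best packing is best, because a cheaper replacement for the subset would make the whole packing cheaper.

Let $\mathcal B$ be the family of best packings of degree at most $\eta M$, and let $\tau=(3/\eta)^2$. By (\ref{eq:binom}), $|\mathcal B|\le\tau^{\eta M/2}$. Let $N(F)$ be the number of members of $\mathcal B$ that contain $F$. For each $F\in\mathcal B$ we list
\[
T_F=\{x\text{ light}: N(F\cup\{x\})\ge\tau^{-\deg(x)}N(F)\}.
\]
This set contains $F$. A packing has at most $M$ members, so $\sum_xN(F\cup\{x\})\le M\,N(F)$. Since $N(F)\ge1$, we get $|T_F|\le\tau^\Delta M$.

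Take a solution and let $P$ be its set of true light variables. We may assume that $P$ is best. Start from $F=\emptyset$, and while $P\not\subseteq T_F$, add a member of $P\setminus T_F$ to $F$. We claim that throughout this process
\[
F\in\mathcal B\qquad\text{and}\qquad N(F)\le\tau^{\eta M/2-\deg(F)} .
\]
This holds initially. Whenever it holds, $N(F)\ge1$ gives $\deg(F)\le\eta M/2$. We also have $\Delta\le\log m\le\eta M/2$. So the next set has degree at most $\eta M$, and as a subset of $P$ it lies in $\mathcal B$. The inequality is preserved because the added variable is outside $T_F$. This proves the claim. As $F$ grows at each step, the process ends with $P\subseteq T_F$.

It remains to enumerate $\mathcal B$. For each set $U$ of at most $\eta M$ clauses, keep the light variables whose clauses all lie in $U$. Test by (\ref{eq:ie}) whether they admit an exact cover of $U$. If so, go through them by decreasing cost, and discard a variable whenever an exact cover still exists without it. What remains is the best packing for $U$. This takes time $O^*(2^{|U|})$ and polynomial space. Each value $N(F)$ is computed by a fresh enumeration of $\mathcal B$. \qed
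\end{proof}

\subsection{Line 4 of the algorithm}

\begin{lemma}\label{lem:deg}
Line 4 creates $2^{O(\varepsilon^2M)}$ branches and preserves the total number of solutions. Each resulting formula $\psi$ is monotone, with at most $M$ clauses, at most $2^kM$ variables, degrees at most $\log M$, and at most $L$ occurrences.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:mono} and~\ref{lem:cont} and the choice of $k$, a formula reaching Line 4 has at most $M$ clauses and at most $2^kM$ variables. The chosen variables share no clause, so there are at most $M/\log M$ of them. By (\ref{eq:binom}), the number of sets to try is at most
\[
(3\cdot2^k\log M)^{M/\log M}=2^{O(\lambda M/\log M)}=2^{O(\varepsilon^2M)}.
\]
Each solution belongs to exactly one branch. A surviving variable keeps all of its clauses, so its degree lies between $1$ and $\log M$. Hence there are at most $2^kM\log M\le L$ occurrences. \qed
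\end{proof}

\subsection{Lines 5 and 6 of the algorithm}

Call a clause of $\psi$ \emph{long} if it has more than $L/(8K^4)$ variables. There are at most $8K^4$ long clauses. An occurrence $(x,C)$ is \emph{ordinary} if $C$ is not long, and its \emph{type} is the pair $(a(x),b(C))$.

\begin{lemma}\label{lem:place}
In polynomial time we can choose $a$ and $b$ so that
\begin{enumerate}
\item each position holds at most $2M/K$ clauses;
\item the variables at each position have total degree at most $2L/K$;
\item each type has at most $2L/K^2$ ordinary occurrences.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify the variables, and separately the clauses, with distinct elements of a field of characteristic two and size $O(L)$. Take two independent uniformly random affine maps of the field, and keep $\log K$ bits of each value. This gives independent maps $a$ and $b$, each with uniform and pairwise independent values.

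For each of the three conditions, consider the sum of the squared deviations of its counts from their means. In the first condition this sum has expectation at most $M$. In the second, the expectation is at most $\sum_x\deg(x)^2\le L\log M$.

For the third, two occurrences have independent types unless they share a variable or a clause. An ordered pair that does share one contributes at most $1$ to the sum of the variances. So the expectation is at most
\[
L\Bigl(\frac L{8K^4}+\log M\Bigr)\le\frac{L^2}{4K^4}.
\]
A violation requires a deviation greater than $M/K$, $L/K$ and $L/K^2$, respectively. By Markov's inequality, some condition fails with probability at most
\[
K^2/M+K^2(\log M)/L+1/4<1 .
\]
We find a good pair of maps by trying all $O(L^4)$ pairs. \qed
\end{proof}

\begin{lemma}\label{lem:rewrite}
In polynomial time we can compute a list $\mathcal H$ of integer linear forms in $z$, each with an associated box, and for each occurrence $e=(x,C)$ an identity
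\begin{equation}\label{eq:rewrite}
z_C=\sum_D\alpha_{e,D}\,z_D+\sum_{h\in\mathcal H}\beta_{e,h}\,h(z)
\end{equation}
with coefficients in $2^{-d}\mathbb Z$, such that the following hold.
\begin{enumerate}
\item If $\alpha_{e,D}\ne0$, then $b(D)$ is within distance $\rho$ of $a(x)$.
\item The absolute values of the coefficients of each $h$ sum to at most $2^d$. The box of $h$ contains $b(D)$ whenever $z_D$ appears in $h$, and contains $a(x)$ whenever $\beta_{(x,C),h}\ne0$.
\item $|\mathcal H|\le4L\exp(-\rho^2/(2d))+8K^5$.
\item For each $i\in[d]$ and $s\in[g]$, at most $4L/g+8K^5$ forms have a box whose $i$th side contains $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each long clause $C$ and each position $p$, put a copy of the form $z_C$ into $\mathcal H$, with the box spanned by $p$ and $b(C)$. An occurrence $(x,C)$ uses the copy with $p=a(x)$. This needs at most $8K^5$ forms.

Number the ordinary occurrences of each type consecutively from $1$. Fix a box $Q$ and a positive integer $r\le2L/K^2$. If $Q$ has $\ell$ sides of size two, identify it with $\mathbb F_2^\ell$. The types that span $Q$ are the pairs $(u+\mathbf1,u)$ with $u\in\mathbb F_2^\ell$. Let $F(u)=z_D$ if the $r$th occurrence of type $(u+\mathbf1,u)$ exists and lies in the clause $D$. Otherwise let $F(u)=0$. Put
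\[
\widehat F(\xi)=\sum_u(-1)^{\xi\cdot u}F(u).
\]
Call $\xi\in\mathbb F_2^\ell$ \emph{exceptional} if its Hamming weight $|\xi|$ differs from $\ell/2$ by more than $\rho/2$. For each exceptional $\xi$, put $\widehat F(\xi)$ into $\mathcal H$, with the box $Q$. By Hoeffding's inequality, there are at most $2^{\ell+1}\exp(-\rho^2/(2d))$ exceptional vectors.

Let $w_0=\lceil(\ell-\rho)/2\rceil$ and
\[
P(w)=(-1)^{w_0}\sum_{j=0}^{\rho}(-2)^j\binom{w-w_0}{j}.
\]
This polynomial has degree at most $\rho$ and takes integer values at integers. By the binomial theorem, $P(w)=(-1)^w$ for $w=w_0,\dots,w_0+\rho$. So $P(|\xi|)=(-1)^{|\xi|}$ unless $\xi$ is exceptional. The degree bound gives a Fourier expansion
\[
P(|\xi|)=\sum_{|v|\le\rho}c_v(-1)^{\xi\cdot v},\qquad c_v\in2^{-\ell}\mathbb Z .
\]
By Fourier inversion,
\begin{equation}\label{eq:fourier}
\begin{split}
F(u+\mathbf1)={}&\sum_{|v|\le\rho}c_vF(u+v)\\
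&+2^{-\ell}\sum_{\xi\text{ exceptional}}(-1)^{\xi\cdot u}\bigl((-1)^{|\xi|}-P(|\xi|)\bigr)\widehat F(\xi).
\end{split}
\end{equation}
Let $(x,C)$ be the $r$th occurrence of type $(u,u+\mathbf1)$. Then the left side of (\ref{eq:fourier}) is $z_C$. Each $F(u+v)$ is either $0$ or some $z_D$ with $b(D)=u+v$, which is at distance $|v|$ from $a(x)=u$. This gives (\ref{eq:rewrite}) and the first two properties.

The sum of $2^\ell$ over all boxes is the number of types, namely $K^2$. Over the boxes whose $i$th side contains $s$, the sum is at most $2K^2/g$. Multiplying by the at most $2L/K^2$ values of $r$ gives the last two properties. Since $2^d\le K\le M$, all of these objects can be computed in polynomial time. \qed
\end{proof}

Now substitute (\ref{eq:rewrite}) into (\ref{eq:ie}) and expand. A \emph{configuration} is a triple $(z,X,\kappa)$ with $\deg(X)=m_\psi$. Here $\kappa$ maps each occurrence $e=(x,C)$ with $x\in X$ either to the symbol $*$ or to a clause $D$ with $b(D)$ within distance $\rho$ of $a(x)$. In the second case we say that $e$ \emph{picks} $D$. The \emph{weight} of the configuration is
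\begin{equation}\label{eq:weight}
\operatorname{sgn}(z)\prod_{e:\ \kappa(e)\ne*}\alpha_{e,\kappa(e)}\,z_{\kappa(e)}\prod_{e:\ \kappa(e)=*}\Bigl(\sum_{h\in\mathcal H}\beta_{e,h}\,h(z)\Bigr).
\end{equation}
Then $Z(\psi)$ is the sum of the weights of all configurations. Each configuration involves at most $M$ occurrences, although $\psi$ may have as many as $L$.

\subsection{Line 7 of the algorithm}

\begin{lemma}\label{lem:cut}
In modes 1 and 2, $Z(\psi)$ can be computed in polynomial space and time $2^{O(\varepsilon M\log^{3/2}(1/\varepsilon))}$.
\end{lemma}

\begin{proof}
For a configuration and $j\in[d]$, let $c_j$ be the number of occurrences $(x,C)$ that pick a clause $D$ with $b_j(D)\ne a_j(x)$. Then $\sum_jc_j\le\rho M$. We treat each of the at most $(M+1)^d$ possible vectors $c$ separately. Given $c$, fix a coordinate $i$ with
\[
c_i\le J:=\rho M/d=\Theta\bigl(\varepsilon M\sqrt{\log(1/\varepsilon)}\bigr).
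\]
Since $\varepsilon$ is small, $J\le M$. For $s\in[g]$, let \emph{part} $s$ consist of the variables with $a_i(x)=s$ and the clauses with $b_i(C)=s$. By Lemma~\ref{lem:place}, a part has at most $2M/g$ clauses.

The \emph{interface} of a configuration records the following for each part $s$:
\begin{itemize}
\item the set $R_s$ of clauses outside part $s$ that are picked by occurrences of variables in part $s$;
\item the contributions $m_s$ and $c^{(s)}$ of the variables of part $s$ to $\deg(X)$ and to $c$;
\item for each $h\in\mathcal H$, the contribution $h^{(s)}$ of the clauses of part $s$ to $h(z)$.
\end{itemize}
We enumerate all such data with $\sum_s|R_s|\le J$, $\sum_sm_s=m_\psi$, $\sum_sc^{(s)}=c$ and $|h^{(s)}|\le2^d$. By (\ref{eq:binom}), the logarithm of their number is at most
\begin{equation}\label{eq:count}
J\log(3gM/J)+g(d+1)\log(M+1)+g(d+2)|\mathcal H| .
\end{equation}
As $gM/J=O(\varepsilon^{-2})$, the first term is $O(\varepsilon M\log^{3/2}(1/\varepsilon))$. Next, $\rho^2/(2d)\ge8\lambda$ gives
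\[
|\mathcal H|\le4M2^{-7\lambda}+8\sqrt M=O(M/\log^7M).
\]
Since $g\le2\sqrt{\log M}$ and $d\le\log M$, the other two terms of (\ref{eq:count}) are $O(\varepsilon M)$.

Fix an interface. It determines the value $\bar h=\sum_sh^{(s)}$ of every form $h$. A configuration has weight zero unless $z_D=1$ for all $D\in\bigcup_sR_s$, so we impose this condition. The remaining choices in different parts are then independent, and (\ref{eq:weight}) is a product over the parts. Hence the total weight for this interface is a product $\prod_sZ_s$.

To compute $Z_s$, run through the assignments of $z$ on the clauses of part $s$. Keep those that are $1$ on the members of $\bigcup_tR_t$ in this part and that produce the values $h^{(s)}$. For such an assignment and a set $R\subseteq R_s$, extend $z$ by $1$ on $R$ and by $0$ on all other clauses outside the part. For an occurrence $e=(x,C)$, put
\[
\Lambda_e=\sum_h\beta_{e,h}\,\bar h+\sum_D\alpha_{e,D}\,z_D\prod_{j:\ a_j(x)\ne b_j(D)}y_j ,
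\]
and consider the polynomial
\[
\Pi_R(y_0,\dots,y_d)=\prod_{x\text{ in part }s}\Bigl(1+y_0^{\deg(x)}\prod_{C\ni x}\Lambda_{(x,C)}\Bigr).
\]
Let $\pi_R$ be its coefficient of $y_0^{m_s}\prod_{j=1}^dy_j^{c_j^{(s)}}$. This is the weighted sum over the choices of $X$ and $\kappa$ in part $s$ that contribute $m_s$ and $c^{(s)}$ and pick outside clauses only from $R$. By inclusion--exclusion, the choices whose set of picked outside clauses is exactly $R_s$ contribute $\sum_{R\subseteq R_s}(-1)^{|R_s\setminus R|}\pi_R$. Multiply this by the sign of $z$ on part $s$ and sum over the kept assignments. The result is $Z_s$.

The polynomial $\Pi_R$ has degree at most $L$ in each indeterminate. By Lagrange interpolation, $\pi_R$ is a linear combination of its values on $\{0,\dots,L\}^{d+1}$. There are $2^{O(\log^2M)}$ such values. We add the terms one at a time, using exact arithmetic over a common denominator of polynomial length. So one interface costs time $2^{2M/g+J+O(\log^2M)}$ and polynomial space. Since $1/g\le\varepsilon$, this and the bound on (\ref{eq:count}) prove the lemma. \qed
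\end{proof}

\subsection{Line 8 of the algorithm}

In mode 3, the formula $\psi$ has at most $M$ variables, and $\lambda=\lceil\log\log M\rceil$. We use this to avoid the factor $\log^{3/2}(1/\varepsilon)$. The parameters satisfy
\begin{equation}\label{eq:par}
\log g=\Theta(1/\varepsilon^2),\qquad |\mathcal H|\le4M2^{-\lambda}+8\sqrt M=O(M/\log M).
\end{equation}
Thus $g=M^{o(1)}$ exceeds every fixed power of $\log M$, while $2^d$ and $L/M$ are bounded by such powers.

\begin{lemma}\label{lem:net}
In mode 3, $Z(\psi)$ can be computed in polynomial space and time $2^{O(\varepsilon M)}$.
\end{lemma}

\begin{proof}
We divide the configurations into few classes. The weight of each class will be a sum of products with $W=O(M)$.

\medskip\noindent\emph{Ordering the coordinates.}
Fix a configuration, and let $e=(x,C)$ be one of its occurrences. The \emph{pattern} of $e$ is $\{i:a_i(x)=b_i(D)\}$ if $e$ picks $D$, and is $[d]$ if $\kappa(e)=*$. Every pattern has at least $d/2$ elements.

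Order the coordinates greedily as $\sigma_1,\dots,\sigma_d$. At step $j$, consider the occurrences whose patterns avoid $\sigma_1,\dots,\sigma_{j-1}$. Let $\sigma_j$ be the unused coordinate that lies in the most of their patterns, taking the least one in case of a tie. By averaging, it lies in at least half of them.

The \emph{rank} of a pattern, and of an occurrence with that pattern, is the least $j$ such that the pattern contains $\sigma_j$. At most $2^{1-j}M$ occurrences have rank $j$. The order and the ranks depend only on how many occurrences have each pattern.

Assign an occurrence $(x,C)$ of rank $j$ to the \emph{station} $(j,s)$, where $s=a_{\sigma_j}(x)$. If it picks $D$, then also $b_{\sigma_j}(D)=s$. For each $t\in[g]$ we define two \emph{messages}:
\begin{itemize}
\item $U_{j,s,t}$ is the set of occurrences $(x,C)$ at station $(j,s)$ with $a_1(x)=t$;
\item $R_{j,s,t}$ is the set of clauses $D$ with $b_1(D)=t$ that are picked at station $(j,s)$.
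\end{itemize}

\noindent\emph{Encoding the messages.}
Write an $r$-element subset of a known list of length $N$ by giving $r$ in a field of $O(\log M)$ bits, followed by the index of the subset in $\lceil\log\binom Nr\rceil$ bits. Write $R_{j,s,t}$ as a subset of the clauses with $b_{\sigma_j}=s$ and $b_1=t$. To write $U_{j,s,t}$, first give its set $Y$ of variables as a subset of the variables with $a_{\sigma_j}=s$ and $a_1=t$. Then give $U_{j,s,t}$ as a subset of the occurrences of $Y$.

Fix $j$ and one of these three kinds of subset. The lists for different pairs $(s,t)$ are disjoint and have total length at most $M$. For the third kind, this holds because $Y\subseteq X$ and $\deg(X)\le M$. The subsets have total size at most $2^{1-j}M$. By $\prod\binom{N_i}{r_i}\le\binom{\sum N_i}{\sum r_i}$ and (\ref{eq:binom}), the total length of all messages is at most
\[
3M\sum_{j\ge1}2^{1-j}(j+1)+O(dg^2\log M)\le19M .
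\]

Let $\nu(I,s)$ be the number of occurrences with pattern $I$ whose station has second entry $s$. The \emph{profile} of a configuration consists of the numbers $\nu(I,s)$, for $|I|\ge d/2$, and the lengths of its $2dg^2$ messages. We enumerate all candidate profiles with $\sum\nu(I,s)=m_\psi$ and with positive lengths summing to at most $19M$. Their number is at most
\[
(19M+1)^{2^dg+2dg^2}=2^{M^{o(1)}} .
\]
Each candidate determines the order $\sigma$ and the rank of each pattern.

\medskip\noindent\emph{The sum of products for one profile.}
We work modulo $3^M$. In this ring $2$ is invertible, and $Z(\psi)\le2^M$ is determined by its residue.

There are two kinds of Boolean variables. The first kind are the bits of the messages. The second kind hold integers $h^{(t)}$, in two's complement with $d+2$ bits, for each $h\in\mathcal H$ and each $t$ in the first side of its box. We use the functions below. Each of them is zero if a message that it reads is not a valid encoding of exactly the prescribed length.

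\begin{itemize}
\item For $t\in[g]$, the function $f^{\mathrm{var}}_t$ reads all messages $U_{j,s,t}$. It is $1$ if they are pairwise disjoint and their union contains either all or none of the occurrences of each variable. Otherwise it is $0$.

\item For $t\in[g]$, the function $f^{\mathrm{cl}}_t$ reads all messages $R_{j,s,t}$ and all integers $h^{(t)}$. Consider the assignments of $z$ on the clauses with $b_1=t$ that are $1$ on these messages and contribute exactly $h^{(t)}$ to each of these forms $h$. The value of the function is the sum of their signs.

\item For a station $(j,s)$, the function $f_{j,s}$ reads $U_{j,s,t}$ and $R_{j,s,t}$ for all $t$. It also reads the integers belonging to the forms whose box has $s$ in side $\sigma_j$. Consider the choices of $\kappa$ on $\bigcup_tU_{j,s,t}$ in which every pattern has rank $j$, each pattern $I$ of rank $j$ appears $\nu(I,s)$ times, and the set of picked clauses is $\bigcup_tR_{j,s,t}$. The value of the function is the sum over these choices of
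\[
\prod_{e:\ \kappa(e)\ne*}\alpha_{e,\kappa(e)}\prod_{e:\ \kappa(e)=*}\Bigl(\sum_h\beta_{e,h}\sum_th^{(t)}\Bigr).
\]
By Lemma~\ref{lem:rewrite}(2), the function reads every integer that this expression needs.
\end{itemize}

Expand the sum, over all Boolean assignments, of the product of these functions. Consider a term in which all messages are valid and every $f^{\mathrm{var}}_t$ equals $1$. The messages $U_{j,s,t}$ partition the occurrences of a unique set $X$. The summands chosen in the functions $f^{\mathrm{cl}}_t$ give $z$ and force $\sum_th^{(t)}=h(z)$. The summands chosen in the functions $f_{j,s}$ give $\kappa$.

The prescribed counts force $\deg(X)=m_\psi$. They also force the greedy order of $(z,X,\kappa)$ to be $\sigma$. Hence $(z,X,\kappa)$ is a configuration with exactly these messages and this profile. It has $z_D=1$ for each picked clause $D$, and the term equals its weight (\ref{eq:weight}).

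Conversely, a configuration with this profile and with $z_D=1$ for each picked $D$ determines exactly one such term. All other configurations with this profile have weight zero. So the sum of products equals the total weight of the profile.

\medskip\noindent\emph{Running time.}
Each message is read by two functions, and each integer by at most $2d+1$. By (\ref{eq:par}), we may take
\[
W=38M+2|\mathcal H|(d+2)(2d+1)=O(M).
\]
Each function concerns only variables, clauses and boxes with one prescribed value in one coordinate. By Lemmas~\ref{lem:place} and~\ref{lem:rewrite}(4), it reads
\[
O\bigl(d\,(L/g+K^5+g\log M)\bigr)=O(dL/g)
\]
bits. So we may take $B=M/\sqrt g$. Proposition~\ref{prop:ring} then uses $2^{O(M/\sqrt{\log g})}=2^{O(\varepsilon M)}$ operations.

Finally, each function can be evaluated in polynomial space by enumerating at most $2^{2M/g}$ assignments of $z$, or at most $(M+1)^{2L/g}$ choices of $\kappa$. Both numbers are $2^{O(M/\sqrt g)}$. This factor and the number of profiles are absorbed in $2^{O(\varepsilon M)}$. \qed
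\end{proof}

The lemmas combine into the main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ have $n$ variables and $m$ clauses, and let $\mu_1,\mu_2$ be as in Section~2.3. The following hold with deterministic algorithms that use polynomial space.
\begin{enumerate}
\item XSAT can be decided in time $O^*(2^{O(\mu_1)})$. This is $O^*(2^{o(m)})$ if all but $m^{1+o(1)}$ variables have degree $o(\log m)$.
\item \#XSAT can be solved in time $O^*(2^{O(\mu_2)})$. This is $O^*(2^{o(m)})$ if $n\le m^{1+o(1)}$.
\item Using Proposition~\ref{prop:ring}, \#XSAT, and hence XSAT, can be solved in time $O^*(2^{O(n\sqrt{\log\log n/\log n})})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lines 1 and 4 preserve the number of solutions. Line 3, which is used only in mode 1, preserves the existence of a solution. Lines 2, 7 and 8 count exactly. So the output is correct.

Line 2 was bounded in Section~4.1. If it does not apply, we add the exponents from Lemmas~\ref{lem:cont}, \ref{lem:deg}, \ref{lem:cut} and~\ref{lem:net} and use (\ref{eq:eps}):
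\[
\begin{array}{ll}
O\bigl(\eta M\log(1/\eta)+\varepsilon^2M+\varepsilon M\log^{3/2}(1/\varepsilon)\bigr)=O(\mu_1)\quad&\text{in mode 1},\\[2pt]
O\bigl(\varepsilon^2M+\varepsilon M\log^{3/2}(1/\varepsilon)\bigr)=O(\mu_2)&\text{in mode 2},\\[2pt]
O(\varepsilon^2M+\varepsilon M)=O(\mu_3)&\text{in mode 3}.
\end{array}
\]
The condition in the first statement gives $\Delta=o(\log m)$, so $\delta_1=o(1)$ and $\mu_1=o(m)$. The condition in the second gives $\delta_2=o(1)$ and $\mu_2=o(m)$. \qed
\end{proof}

To summarise, XSAT is subexponential in the number of clauses whenever the degree index is $o(\log m)$. With Proposition~\ref{prop:ring}, the same method also lowers the worst-case exponent in the number of variables. These gains are asymptotic, and we claim no practical advantage over branching algorithms.

Two questions remain. First, Proposition~\ref{prop:ring} gives time $2^{O(n/\sqrt{\log n})}$ for formulas with $O(n)$ clauses of bounded length. Can the remaining factor $\sqrt{\log\log n}$ be removed for all formulas? Second, our method gives only $2^{O(m)}$ when $\Delta=\Theta(\log m)$, which is the scale of the Log-Set-Cover conjecture~\cite{KT19}. Is there a $2^{o(m)}$ algorithm for all formulas with polynomially many variables?

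\begin{thebibliography}{99}

\bibitem{AW17} J.~Alman and R.~Williams.
\newblock {\em Probabilistic rank and matrix rigidity.}
\newblock Proc. STOC 2017.

\bibitem{BH08} A.~Bj\"orklund and T.~Husfeldt.
\newblock {\em Exact algorithms for exact satisfiability and number of perfect matchings.}
\newblock Algorithmica 52 (2008), 226--249.

\bibitem{BMS05} J.M.~Byskov, B.A.~Madsen and B.~Skjernaa.
\newblock {\em New algorithms for exact satisfiability.}
\newblock Theoretical Computer Science 332 (2005), 515--541.

\bibitem{CMZ26} L.~Chen, Y.~Mao and G.~Zhang.
\newblock {\em Refuting the Set Cover Conjecture via decision sparsification.}
\newblock arXiv:2612.05587, 2026.

\bibitem{CJZ26} S.~Chen, T.~Jiang and Y.~Zhu.
\newblock {\em Subexponential-time Exact-One Hitting Set.}
\newblock arXiv:2611.00994, 2026.

\bibitem{Ant26} Claude (Anthropic).
\newblock {\em A $2^{o(n)}$ time algorithm for 3-SAT.}
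\newblock Preprint, October 2026.

\bibitem{D06} V.~Dahll\"of.
\newblock {\em Exact Algorithms for Exact Satisfiability Problems.}
\newblock PhD thesis, Link\"oping University, 2006.

\bibitem{Gas26} S.~Gaspers.
\newblock {\em A refutation of \#ETH via Ring CSPs, and its algorithmic consequences.}
\newblock arXiv:2612.34699, 2026.

\bibitem{Hoi20} G.~Hoi.
\newblock {\em An improved exact algorithm for the Exact Satisfiability problem.}
\newblock arXiv:2010.03850, 2020.

\bibitem{JP19} B.M.P.~Jansen and A.~Pieterse.
\newblock {\em Optimal sparsification for some binary CSPs using low-degree polynomials.}
\newblock ACM Transactions on Computation Theory 11(4), 2019.

\bibitem{KKN26} T.~Koana, S.~Kumabe and J.~Nederlof.
\newblock {\em Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers.}
\newblock arXiv:2612.05927, 2026.

\bibitem{KT19} R.~Krauthgamer and O.~Trabelsi.
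\newblock {\em The Set Cover Conjecture and Subgraph Isomorphism with a tree pattern.}
\newblock Proc. STACS 2019.

\bibitem{MSV81} B.~Monien, E.~Speckenmeyer and O.~Vornberger.
\newblock {\em Upper bounds for covering problems.}
\newblock Methods of Operations Research 43 (1981), 419--431.

\bibitem{OAI26} OpenAI.
\newblock {\em The Exponential Time Hypothesis is false.}
\newblock Preprint, October 2026.

\bibitem{Sch78} T.J.~Schaefer.
\newblock {\em The complexity of satisfiability problems.}
\newblock Proc. STOC 1978, 216--226.

\end{thebibliography}
\end{document}
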